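# Nine and eleven monomials: the maximum threshold density in dimensions four and five, by hand

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum threshold density $\Pi(n)$ is the least number of monomials that suffices to sign-represent each Boolean function of $n$ variables. Sezener and Oztop (2015) established $\Pi(4)=9$ and $\Pi(5)=11$ by computer search, relying in the second case on the classification of five-variable functions into 48 classes. This paper gives a short, self-contained proof of both equalities that needs neither a computer nor that classification. The lower bounds come from counting. For the upper bound in dimension five, the function is cut into four pieces. One piece can be made constant, and the other three are represented with coefficients of matching absolute values, which lets them share monomials.

**Index terms:** Boolean Function, Sign-Representation, Polynomial Threshold Function, Threshold Density, Higher-Order Neuron

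## 1 Introduction

A higher-order neuron forms products of its $\pm1$ inputs and outputs the sign of a weighted sum of these products (Mel & Koch, 1990). Each product takes up one input line. The fewest lines with which such a neuron can compute a Boolean function (BF) $f$ is called the *threshold density* $\pi(f)$, and the maximum of $\pi(f)$ over all $n$-variable BFs is denoted by $\Pi(n)$.

Oztop (2006) proved $\Pi(n)\le 0.75\times 2^n$ for $n\ge2$. The main theorem of Sezener and Oztop (2015) gives the exact values

$$\Pi(4)=9,\qquad \Pi(5)=11 .$$

Their upper bounds come from searches over all 65,536 four-variable BFs and over the 48 affine classes of five-variable BFs (Berlekamp & Welch, 1972). Their lower bounds call for an infeasibility certificate for each set of 8 monomials out of 16, and for each of the 64,512,240 sets of 10 monomials out of 32. More recently, Oztop (2026) determined the densities of a particular family of BFs analytically. We know of no earlier proof of the two values above that avoids a computer.

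Here we prove both values in full, without assuming any result from the literature. Sezener and Oztop also report a separate computer estimate, $\Pi(6)\le26$. We do not recover that estimate; our argument gives only $\Pi(6)\le33$.

Several of our tools are borrowed, although we prove what we use. Affine invariance and splitting along a variable appear in Sezener and Oztop (2015), following Edwards (1975) and Oztop (2006). Letting one polynomial override another through a large multiplier is the usual device for decision lists. Excluding a set of monomials by orthogonality is standard (Bruck, 1990). Oztop (2026) uses spanning conditions, a forced constant term and the merging of monomials under restriction, as we do in Section 4.1. The main new ingredient is the matching of absolute values in Sections 4.3 and 4.4.

## 2 Tools for sign-representation

This section fixes the notation and proves three short lemmas.

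### 2.1 Definitions

We index inputs by $x\in\mathbb F_2^n$, so that the $i$th $\pm1$ variable is $(-1)^{x_i}$ and the monomials are $\chi_u(x)=(-1)^{u\cdot x}$. Every real function on $\mathbb F_2^n$ is a unique polynomial $p=\sum_u\hat p(u)\chi_u$. Its *support* is $\{u:\hat p(u)\ne0\}$. It *sign-represents* a BF $f:\mathbb F_2^n\to\{\pm1\}$ if $fp>0$ everywhere, and $\pi(f)$ is the least number of terms in such a $p$.

A *flat* is a coset of a linear subspace, and a *plane* is a flat of dimension two. A BF is *affine* on a flat if it agrees there with some $\pm\chi_u$. It is *even* or *odd* according to the number of times it takes the value $-1$. We use three elementary facts freely.

1. An invertible affine substitution, or multiplication by $\pm\chi_u$, permutes the monomials up to sign and so preserves $\pi$.
2. On a plane, the eight even BFs are the eight affine ones.
3. Any three points of $\mathbb F_2^3$ form a translate of $H^*=H\setminus\{0\}$ for some two-dimensional subspace $H$. (Move the fourth point of their plane to the origin.)

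### 2.2 Three lemmas

**Lemma 2.1.** Every 3-variable BF $g$ has a sign-representation with at most three non-constant terms. If $g$ is even, then $\pi(g)\le3$.

*Proof.* After negating $g$ if necessary, the set where $g=1$ has at most four points. It is therefore empty, a plane, or an affinely independent set of 1, 2, 3 or 4 points. Two sets of the same kind differ by an affine bijection. In $\pm1$ variables $X,Y,Z$, the six kinds are represented, in order, by

$$-1,\quad X,\quad X+Y+Z-2,\quad X+Y-1,\quad 2X+Y+Z-1,\quad X+Y+Z.\qquad\blacksquare$$

**Lemma 2.2.** Let $h$ and $g$ be the restrictions of an $n$-variable BF $f$ to a hyperplane and to its complement. Then $\pi(f)\le2\pi(h)+\pi(g)$. If $n=4$, then also $\pi(f)\le2\pi(h)+3$.

*Proof.* We may take the hyperplane to be $x_n=0$. If $p$ and $q$ sign-represent $h$ and $g$, then $q+M(1+(-1)^{x_n})p$ sign-represents $f$ for large $M$. This gives the first bound.

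For $n=4$, first multiply $f$ by a monomial in the first three variables so that a shortest $p$ has a constant term. Then take $q$ from Lemma 2.1. Its constant term adds no new monomial. $\blacksquare$

The third lemma is a count of pair sums, of the kind used for Sidon sets. Note that two distinct pairs with the same sum are disjoint and together form a plane.

**Lemma 2.3.** Any eight points of $\mathbb F_2^4$ contain three pairs with the same sum.

*Proof.* There are 28 pairs and 15 possible sums. Suppose that no sum occurs three times. Then the list of sums consists of two copies of every nonzero vector, with two entries $d,d'$ deleted (possibly $d=d'$). Choose $u$ with $u\cdot d=u\cdot d'=1$. Exactly $16-2=14$ pairs $\{s,t\}$ satisfy $u\cdot(s+t)=1$. But if $k$ of the eight points satisfy $u\cdot s=1$, the number of such pairs is $k(8-k)\in\{0,7,12,15,16\}$. $\blacksquare$

## 3 The exact result for four dimensions

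**Theorem 3.1.** $\Pi(4)=9$, and the Bent function $f_4=(-1)^{x_1x_2+x_3x_4}$ attains this value.

*Proof.* Given a 4-variable BF, divide $\mathbb F_2^4$ into four parallel planes. The function is even on two of them or odd on two of them, so it is even on some hyperplane. By Lemmas 2.1 and 2.2 its density is at most $2\cdot3+3=9$.

For the lower bound, put $Q(x)=x_1x_2+x_3x_4$ and

$$\omega(x,y)=Q(x+y)+Q(x)+Q(y)=x_1y_2+x_2y_1+x_3y_4+x_4y_3 .$$

This form is nondegenerate, so the functions $\psi_v(x)=(-1)^{\omega(v,x)}$ are the sixteen monomials. Suppose that a sign-representation $p$ of $f_4$ omits eight of them.

By Lemma 2.3 the omitted indices contain three pairs with a common sum $d$. Two of these pairs, $\{s,s+d\}$ and $\{t,t+d\}$, satisfy $\omega(s,d)=\omega(t,d)$. Let $L$ be the span of $d$ and $s+t$. Then $p$ omits $\psi_v$ for all $v\in s+L$. Also $\omega$ vanishes on $L\times L$, so $L$ is its own $\omega$-orthogonal complement and $Q$ is linear on $L$.

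By nondegeneracy there is a $y$ with $\omega(y,l)=Q(l)+\omega(s,l)$ for all $l\in L$. Thus $f_4(y+l)=f_4(y)\psi_s(l)$, and for every $v\notin s+L$,

$$\sum_{l\in L}f_4(y+l)\psi_v(y+l)=\pm\sum_{l\in L}\psi_{s+v}(l)=0 .$$

Hence $f_4\,p$ sums to zero over $y+L$, which contradicts $f_4\,p>0$. $\blacksquare$

## 4 The exact result for five dimensions

We first show that one explicit function needs eleven monomials. We then construct a representation with at most eleven for every function.

### 4.1 A function that needs eleven monomials

**Theorem 4.1.** The function $(-1)^{x_1x_2x_3+x_4x_5}$ has density at least 11.

*Proof.* After a translation the function is $g(x)h(y)$, where $x\in\mathbb F_2^3$, $y\in\mathbb F_2^2$, and each of $g,h$ equals $-1$ at the origin only.

Let $q$ be any sign-representation of $g$, with support $S$. Then

$$S\text{ spans }\mathbb F_2^3,\text{ and }S\text{ contains }0\text{ or all seven nonzero vectors.}\tag{1}$$

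Indeed, a nonzero $x$ orthogonal to $S$ would give $q(x)=q(0)$. Also, for each $u\ne0$, the mean of $q$ over the plane $u\cdot x=1$ is $\hat q(0)-\hat q(u)$, and this must be positive. Note that (1) implies $|S|\ge4$.

Now suppose that $p(x,y)=\sum_{v\in\mathbb F_2^2}A_v(x)\chi_v(y)$ sign-represents $gh$ with at most ten terms. Let $S_v$ be the support of $A_v$, so that $\sum_v|S_v|\le10$.

Given $v\ne v'$, let $e$ be the nonzero vector orthogonal to $v+v'$. The product $h(y)h(y+e)$ takes both signs, so we can choose $y$ with $h(y+e)=\chi_v(e)h(y)$. Then

$$h(y)p(x,y)+h(y+e)p(x,y+e)=\pm2A_v(x)\pm2A_{v'}(x).$$

The left side sign-represents $g$. Therefore the union of any two of the four sets $S_v$ satisfies (1).

If two of the sets omitted $0$, they would account for at least seven terms and the other two for at least four. So at least three sets contain $0$, and the sets $T_v=S_v\setminus\{0\}$ have total size at most 7. Any two $T_v$ together span $\mathbb F_2^3$. None is empty, since the others would then total at least 9. Their sizes must therefore be $1,2,2,2$.

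It follows that two of the $S_v$ have the form $\{0,s,t\}$ and $\{0,s',t'\}$. Their spans are two-dimensional, so they share a vector $u\neq0$. Restrict $x$ to the plane $u\cdot x=0$. In each of these two $A_v$, two monomials become equal, so $p$ is left with at most eight terms. But the restriction of $gh$ is, in suitable coordinates, a translate of $f_4$. This contradicts Theorem 3.1. $\blacksquare$

### 4.2 Cutting a function into four pieces

The following property is known as weak normality (see Charpin, 2004), and we claim no novelty for it.

**Lemma 4.1.** Every 5-variable BF is affine on some three-dimensional flat.

*Proof.* Write the function as $f(x,t)$ with $x\in\mathbb F_2^4$ and $t\in\mathbb F_2$. After multiplying by $(-1)^t$ if necessary, we have $f(x,0)=f(x,1)$ for at least eight $x$. These contain three pairs $\{s,s+d\}$ with the same $d$, by Lemma 2.3. Two of the pairs give the same value of $f(s,0)f(s+d,0)$. They form a plane $F$ on which $f(\cdot,0)$ is even, and hence affine. So $f$ is affine on $F\times\mathbb F_2$. $\blacksquare$

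The three other cosets of this flat carry 3-variable BFs. Each such BF is constant, a *parity* ($\pm\chi_a$ with $a\ne0$), odd, or *quadratic* (even but not affine).

Let $g$ be quadratic. Up to negation of $g$, the set $U$ where $g=1$ consists of two points or of four affinely independent points. Let $d\ne0$ be their sum, and let $H$ denote a two-dimensional subspace.

- If $|U|=2$, then $U$ is a translate of $H^*\setminus\{d\}$ for every $H$ containing $d$.
- If $|U|=4$, then $U$ is a translate of $H^*\cup\{d\}$ for every $H$ not containing $d$. Indeed, $d\notin H$ forces $U$ to have three points in one coset of $H$ and one point in the other. Translate the three onto $H^*$. The sum of $U$ is unchanged, so the fourth point goes to $d$.

Thus $g(x+d)=\sigma g(x)$, where $\sigma=1$ in the first case and $\sigma=-1$ in the second. The pair $(d,\sigma)$ determines $g$ up to translation and negation. We associate with $g$ the plane

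$$W(g)=\{u:\chi_u(d)=\sigma\}.$$

**Lemma 4.2.** If $g_1,g_2$ are quadratic and $W(g_1)$ meets $W(g_2)$, then the 4-variable BF with halves $g_1,g_2$ is affine on a hyperplane.

*Proof.* Take $u$ in both planes, and take $H$ containing the corresponding vectors $d_1,d_2$. The function $g_i\chi_u$ is invariant under translation by $d_i$ and is not affine. As a function on the four cosets of $\{0,d_i\}$ it is therefore odd, so it takes a single value on three of them. In particular, it is constant on a coset of $H$. These cosets, one in each half, form a hyperplane. On it the function equals $\chi_u$ times a sign that depends only on the half, so it is affine there. $\blacksquare$

### 4.3 Prescribing the absolute values of the coefficients

**Definition (Profile).** The *profile* of a polynomial $p$ on $\mathbb F_2^3$ is the vector $(|\hat p(u)|)_{u\ne0}$. A profile *fits* $g$ if some sign-representation of $g$ has that profile. The constant term is unrestricted.

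Translating or negating $g$ does not change which profiles fit it. Since the inequalities $gp>0$ are strict, every profile close enough to one that fits $g$ also fits $g$.

Let $a,b$ be distinct nonzero vectors. Write $m^b$ for the profile with entry $0$ at $b$ and $1$ elsewhere. Write $m^{a,b}$ for the same profile with the entry at $a$ raised to $5/2$.

**Lemma 4.3.**

(i) $m^b$ fits every odd or constant function.

(ii) Every quadratic $g$ is fitted by profiles arbitrarily close to $m^b$ whose entry at $b$ is $0$.

(iii) $m^{a,b}$ fits $\pm\chi_a$, and it fits every quadratic $g$ with $a\in W(g)$ and $b\notin W(g)$.

*Proof.* Let $\Delta=\sum_u\chi_u$, which equals 8 at the origin and 0 elsewhere. For $c\ne0$, put $H=\{x:c\cdot x=0\}$ and

$$r=\begin{cases}2\chi_c+\chi_b-\Delta&\text{if }c\ne b,\\ \chi_b-\Delta&\text{if }c=b.\end{cases}$$

Then $r$ has profile $m^b$, and

$$r\ge1\text{ on }H^*,\qquad -3\le r\le-1\text{ outside }H,\qquad -7\le r(0)\le-5.\tag{2}$$

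(i) By (2), $r$ is positive on $H^*$ and negative elsewhere, $r+4$ is positive except for a negative value at the origin, and $r+8$ is positive everywhere. As $c$ varies, this covers all odd and constant functions up to translation and negation.

(ii) Choose a nonzero $c\in W(g)$, taking $c=b$ if $b\in W(g)$. In either case $r(d)=\sigma$. We may assume that $U=H^*\setminus\{d\}$ if $\sigma=1$, and that $U=H^*\cup\{d\}$ if $\sigma=-1$. By (2), $g\,(r-\sigma)\ge0$ everywhere, with strict inequality at the origin. Hence

$$r-\sigma+\varepsilon\,(g-\hat g(b)\Delta)$$

sign-represents $g$ for all small $\varepsilon>0$. Its coefficient at $b$ is zero, and its profile tends to $m^b$ as $\varepsilon\to0$.

(iii) The polynomial $\Delta-\chi_b+\frac32\chi_a$ has profile $m^{a,b}$ and sign-represents $\chi_a$.

For quadratic $g$, the plane $W(g)$ omits $b$, so it contains some $c$ outside the span of $a,b$. Use the signs $(\chi_a,\chi_b,\chi_c)$ as coordinates on $\mathbb F_2^3$. Adding points multiplies their coordinates, and $d$ has coordinates $(\sigma,-\sigma,\sigma)$. The polynomial

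$$p=2\chi_c+\chi_b-\tfrac32\chi_a-\Delta$$

has profile $m^{a,b}$ and takes the following values.

| Point | $-++$ | $--+$ | $-+-$ | $+-+$ | $---$ | $++-$ | $+--$ | $+++$ |
|---|---|---|---|---|---|---|---|---|
| $p$ | $4.5$ | $2.5$ | $0.5$ | $-0.5$ | $-1.5$ | $-2.5$ | $-4.5$ | $-6.5$ |

So $p-1$ is positive exactly at the first two points, whose sum is $(+,-,+)$. Likewise $p+1$ is positive exactly at the first four, whose sum is $(-,+,-)$. Therefore the sign of $p-\sigma$ is a quadratic function with the same pair $(d,\sigma)$ as $g$. $\blacksquare$

### 4.4 Eleven monomials suffice

Let $f$ be a 5-variable BF. By Lemma 4.1, after an affine substitution and multiplication by a signed monomial, we may write it as $f(x,y)$ with $x\in\mathbb F_2^3$, $y\in\mathbb F_2^2$ and $f(x,0)=1$. Let $y_1,y_2,y_3$ be the nonzero points of $\mathbb F_2^2$, and put $g_i=f(\cdot,y_i)$.

**Lemma 4.4.** Suppose that, for some distinct nonzero $a,b$, two of the $g_i$ are each fitted by $m^b$ or $m^{a,b}$, and the remaining one is not a parity. Then $\pi(f)\le11$.

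*Proof.* By Lemma 4.3(i) and (ii), the remaining function is fitted by $m^b+\eta$, where $\eta_b=0$ and $\eta$ is as small as we wish. Take $\eta$ so small that the profiles of the other two functions still fit after $\eta$ is added to them. We obtain sign-representations $p_1,p_2,p_3$ of $g_1,g_2,g_3$. Their profiles vanish at $b$, agree at the five nonzero indices other than $a$ and $b$, and take at most two values at $a$.

We build $P(x,y)=\sum_u\chi_u(x)B_u(y)$ with $B_u(y_i)=\hat p_i(u)$, so that $P(\cdot,y_i)=p_i$. The eight signed monomials in $y$ realize all eight sign patterns on $(y_1,y_2,y_3)$. This allows the following choices.

- Take $B_b=0$.
- For each of the five indices $u\notin\{0,a,b\}$, the three prescribed values have the same absolute value, so $B_u$ needs one term.
- Two of the values prescribed for $B_a$ have the same absolute value. The triple is then a linear combination of two sign patterns that differ only in the remaining entry, so $B_a$ needs at most two terms.
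- With four terms, $B_0$ can take its three prescribed values and any value at $y=0$. Choose that value so large that $P(\cdot,0)>0$.

Then $P$ sign-represents $f$ with at most $5+2+4=11$ terms. $\blacksquare$

**Theorem 4.2.** $\Pi(5)=11$.

*Proof.* By Theorem 4.1 it remains to show that $\pi(f)\le11$.

*Case 1: no $g_i$ is a parity.* If some $g_i$ is odd or constant, then $m^b$ fits it for every $b$. By Lemma 4.3, a second function is fitted by $m^b$ or $m^{a,b}$ for suitable $a,b$, so Lemma 4.4 applies.

Otherwise all three functions are quadratic. Two of the planes $W(g_i)$ are not complementary, so they share at least two points and jointly omit at least two. Choose a nonzero $a$ in both and a nonzero $b$ in neither. Then $m^{a,b}$ fits both functions, and Lemma 4.4 applies.

*Case 2: some $g_i$ is a parity, say $g_3=\pm\chi_a$.* Let $h$ and $g$ be the restrictions of $f$ to the complementary hyperplanes $y\in\{0,y_3\}$ and $y\in\{y_1,y_2\}$. Both halves of $h$ are affine, so $\pi(h)\le3$ by Lemma 2.2. If $g$ is affine on a hyperplane of its domain, the same lemma gives $\pi(g)\le5$, and then $\pi(f)\le2\cdot3+5=11$.

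Assume that $g$ is affine on no hyperplane. Then each of $g_1,g_2$ is odd or quadratic. If one is odd, $m^b$ fits it for any nonzero $b\ne a$. If both are quadratic, their planes are complementary by Lemma 4.2. One of the planes then contains $a$, and $m^{a,b}$ fits the corresponding function for any nonzero $b$ outside that plane. In both situations $m^{a,b}$ fits $g_3$ and the remaining function is not a parity, so Lemma 4.4 applies. $\blacksquare$

## 5 Conclusion

Theorems 3.1 and 4.2 establish $\Pi(4)=9$ and $\Pi(5)=11$, with the extremal functions $(-1)^{x_1x_2+x_3x_4}$ and $(-1)^{x_1x_2x_3+x_4x_5}$. The count in Lemma 2.3 serves on both sides: it underlies the two lower bounds, and it supplies the flat from which the eleven-term representations are built.

In six dimensions, Lemma 2.2 gives $\Pi(6)\le3\,\Pi(5)=33$. This improves the bound of 44 that Sezener and Oztop (2015) deduce from $\Pi(5)$, but it is weaker than the bound of 26 that they obtain by searching 150,357 classes. We leave a proof of that bound by hand as an open problem.
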